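# Group Symmetry and Global Optima in Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether variational inference (VI) preserves the symmetries of its target. When it does, statistics such as means and correlations are recovered exactly, even by a misspecified family. The usual argument needs a unique minimizer, which is unavailable for general divergences and for targets that are not log-concave. We prove that uniqueness is unnecessary. For every compact group we construct one symmetrization of the location and scatter that does not increase any $f$-divergence, for any invariant target with convex level sets and any unimodal elliptical family. For strictly convex $f$ and families such as the Gaussian and Student, every global minimizer is therefore symmetric. For a large class of groups, so is every local minimizer. The proof rests on a geometric inequality: the volume that an optimally centered ellipsoid shares with a convex body is log-concave along geodesics of positive definite matrices. The body need not be centrally symmetric.

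## I. Introduction

VI replaces an intractable density $p$ by the closest member $q$ of a simple family. The family rarely contains $p$, so one would like to know which features of $p$ survive. Margossian and Saul [1] found that symmetry can make some of them exact. Reverse Kullback–Leibler (KL) minimization over a location-scale family recovers the mean of an even log-concave target and the correlation matrix of an elliptical one. They raised the general problem of determining what VI recovers under a given symmetry.

Subsequent work treated even and elliptical symmetry for other $f$-divergences [2], related general symmetries to recoverable statistics [3], and used representation theory to describe how symmetry constrains stationary points [4]. To our knowledge, the step from a symmetric stationary point, or a symmetric set of minimizers, to a symmetric *global minimizer* has relied on convexity or uniqueness. A symmetric nonconvex objective can have only asymmetric minimizers, and mode-seeking approximations of a mixture are the familiar example. Reverse KL is convex for log-concave targets, but convexity is lost with heavy tails and with divergences such as Hellinger, Jensen–Shannon and total variation. Uniqueness itself can fail for unimodal targets, as we show in Section VII.

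Related questions have a long history in statistics and convex geometry. The inequalities of Anderson [5] and Mudholkar [6] concern the location. Tatsuoka and Tyler [7] handled the scatter for certain densities invariant under permutations and sign changes. Log-concavity along geodesics of positive definite matrices is known as the strong (B)-property. For centrally symmetric convex sets, it was proved for Gaussian measure by Cordero-Erausquelin, Fradelizi and Maurey [8], and for a class of rotation invariant measures that covers the ball by Cordero-Erausquelin and Rotem [9]. Artstein-Avidan and Katzin [10] linked it to ellipsoids of maximal intersection. Central symmetry, however, excludes skewed targets, including typical exchangeable and stationary ones.

Our main result, Theorem 2, is that breaking the symmetry of a target with convex level sets never improves an elliptical approximation. It holds for all compact groups, all $f$-divergences and all unimodal elliptical families. It requires no log-concavity, smoothness, moments or uniqueness, and it allows several modes along the directions that the group fixes. The new ingredient is Theorem 1: the (B)-property of the ball holds for *every* convex body once the center is optimized. Its proof follows the $L^2$ method of [8], [9], in the boundary form of Kolesnikov and Milman [11], together with a trace inequality obtained by the technique of Xia and Xiong [12].

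Section II collects the definitions, Section III proves the geometric inequality, and Section IV proves the main theorem. We then give applications, treat local minimizers, and examine the assumptions.

## II. Divergences and Geodesic Convexity

Fix a nonincreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\int_{\mathbb R^d}\rho(|x|^2)\,dx=1$. The variational family is

$$q_{m,\Sigma}(x)=(\det\Sigma)^{-1/2}\rho\big((x-m)^T\Sigma^{-1}(x-m)\big),\qquad m\in\mathbb R^d,\ \Sigma\in\mathcal P(d),\tag{1}$$

where $\mathcal P(d)$ denotes the positive definite matrices.

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(p\|q)=\int qf(p/q)\,dx$, with the usual limiting conventions where $p$ or $q$ vanishes. Examples are:

- reverse KL, $f(u)=-\log u$, and forward KL, $f(u)=u\log u$;
- the $\alpha$-divergences, squared Hellinger distance and Jensen–Shannon divergence;
- total variation, $f(u)=|u-1|/2$.

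Up to a multiple of $u-1$, the function $f$ is a mixture of the hinges $(c-u)_+$, $c\le1$, and $(u-c)_+$, $c>1$. The mixing measure is its second derivative $f''\ge0$. This gives the standard representation [13]

$$D_f(p\|q)=\int_{(0,\infty)}\Big[\min(1,c)-\int\min(p,cq)\,dx\Big]f''(dc).\tag{2}$$

**Definition 1.** We are in the *strict case* if $f$ is strictly convex and $\rho$ is strictly decreasing.

The strict case covers the Gaussian, Student and generalized Gaussian families with all the divergences above except total variation.

The geodesic from $S_0$ to $S_1$ in $\mathcal P(n)$ is

$$S_t=S_0^{1/2}e^{tH}S_0^{1/2},\qquad H=\log\big(S_0^{-1/2}S_1S_0^{-1/2}\big),\qquad t\in[0,1].\tag{3}$$

**Definition 2.** A subset of $\mathcal P(n)$ is *g-convex* if it contains the geodesic joining any two of its points. A function is *g-concave* if it is concave in $t$ along every geodesic.

For a group $\mathcal G$ of orthogonal matrices, let $\mathcal F(\mathcal G)$ be the set of positive definite $S$ with $RSR^T=S$ for all $R\in\mathcal G$.

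**Proposition 1** (Soloveychik and Wiesel [14]). *The set $\mathcal F(\mathcal G)$ is g-convex.*

The reason is that commuting with $\mathcal G$ is preserved by products and by functions of symmetric matrices. In the same way, $S^{1/2}e^{tA}S^{1/2}\in\mathcal F(\mathcal G)$ for all real $t$ whenever $S\in\mathcal F(\mathcal G)$ and the symmetric matrix $A$ commutes with $\mathcal G$.

Below, $B$ is the closed unit ball, $\mathbb S$ is its boundary, $|K|$ is the volume of $K$, and $E(a,S)=a+S^{1/2}B$.

## III. Optimally Centered Ellipsoids

Let $U$ be smooth and convex on $\mathbb R^n$. Let $\mu$ have density $e^{-U}$ on $B$, and let $\nu$ have density $e^{-U}$ with respect to surface measure on $\mathbb S$. For a vector field $Y$ and a function $h$, put

$$\delta(Y)=\operatorname{div}Y-\nabla U\cdot Y,\qquad Lh=\delta(\nabla h).$$

The divergence theorem reads

$$\int_B\delta(Y)\,d\mu=\int_{\mathbb S}Y\cdot x\,d\nu.\tag{4}$$

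We use one fact from elliptic theory. For a constant $\kappa$ and a smooth $\psi$ with $\kappa\mu(B)=\int\psi\,d\nu$, the Neumann problem $Lu=\kappa$ in $B$, $x\cdot\nabla u=\psi$ on $\mathbb S$, has a solution that is smooth up to the boundary.

**Lemma 1.** *If $h$ is smooth on $B$ and $c$ is its $\nu$-average, then*

$$\int_{\mathbb S}(h-c)^2d\nu\le\int_B|\nabla h|^2d\mu.$$

*Proof.* Solve $Lz=0$ with $x\cdot\nabla z=h-c$ on $\mathbb S$, and put $F=|\nabla z|^2/2$. Bochner's formula gives

$$LF=\|\nabla^2z\|_F^2+\nabla z^T\nabla^2U\,\nabla z\ge0.$$

Applying (4) to the field $\frac12(1-|x|^2)\nabla F$, which vanishes on $\mathbb S$, we get

$$\int_Bx\cdot\nabla F\,d\mu=\tfrac12\int_B(1-|x|^2)LF\,d\mu\ge0.$$

Applying (4) to $(x\cdot\nabla z)\nabla z$ then gives

$$\int_{\mathbb S}(h-c)^2d\nu=\int_B\big(|\nabla z|^2+x\cdot\nabla F\big)d\mu\ge\int_B|\nabla z|^2d\mu.$$

Finally, apply (4) to $(h-c)\nabla z$ and use Cauchy–Schwarz with the last bound:

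$$\int_{\mathbb S}(h-c)^2d\nu=\int_B\nabla h\cdot\nabla z\,d\mu\le\Big(\int_B|\nabla h|^2d\mu\Big)^{1/2}\Big(\int_{\mathbb S}(h-c)^2d\nu\Big)^{1/2}.\qquad\blacksquare$$

The hypothesis of the next lemma says that translating the ball does not change its mass to first order. It takes the place of central symmetry.

**Lemma 2.** *Assume $\int_{\mathbb S}x\,d\nu=0$. Let $H$ be symmetric, let $a(t)$ be a smooth curve with $a(0)=0$ and $a'(0)=b$, and set*

$$Z(t)=\int_{a(t)+e^{tH}B}e^{-U}dx.$$

*Then $Z'(0)=\int_{\mathbb S}x^THx\,d\nu$ and $(\log Z)''(0)\le0$. The inequality is strict if $\nabla^2U\succ0$, $H=0$ and $b\ne0$.*

*Proof.* Write $w=e^{-U}$ and $X(x)=b+Hx$. Differentiating

$$Z(t)=e^{t\operatorname{tr}H}\int_Bw\big(a(t)+e^{tH}x\big)dx$$

gives $Z'(0)=\int_B\operatorname{div}(wX)\,dx$ and

$$\begin{aligned}Z''(0)&=\int_B\Big[(\operatorname{tr}H)^2w+2(\operatorname{tr}H)\nabla w\cdot X+X^T\nabla^2w\,X+\nabla w\cdot\big(a''(0)+H^2x\big)\Big]dx\\&=\int_B\operatorname{div}\big(X\operatorname{div}(wX)\big)dx+\big(a''(0)-Hb\big)\cdot\int_B\nabla w\,dx.\end{aligned}$$

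Since $\int_B\nabla w\,dx=\int_{\mathbb S}x\,d\nu=0$, we obtain

$$Z'(0)=\int_{\mathbb S}X\cdot x\,d\nu=\int_{\mathbb S}x^THx\,d\nu,\qquad Z''(0)=\int_{\mathbb S}\delta(X)\,(X\cdot x)\,d\nu.\tag{5}$$

For vector fields $Y_1,Y_2$ with Jacobians $DY_1,DY_2$, define the symmetric bilinear form

$$\Gamma(Y_1,Y_2)=\int_B\big[\delta(Y_1)\delta(Y_2)-\operatorname{tr}(DY_1\,DY_2)-Y_1^T\nabla^2U\,Y_2\big]d\mu.$$

By the product rule, the integrand equals $\delta\big(\delta(Y_1)Y_2-(DY_1)Y_2\big)$. Hence

$$\Gamma(Y_1,Y_2)=\int_{\mathbb S}\big[\delta(Y_1)(Y_2\cdot x)-x\cdot(DY_1)Y_2\big]d\nu.\tag{6}$$

Let $\kappa=Z'(0)/Z(0)$. By (5), we can solve $Lu=\kappa$ with $x\cdot\nabla u=X\cdot x$ on $\mathbb S$. The field $T=\nabla u-X$ is then tangent to $\mathbb S$. Differentiating $T\cdot x=0$ along $T$ gives $x\cdot(DT)T=-|T|^2$ on $\mathbb S$. Thus (5), (6) and the hypothesis yield

$$\Gamma(X,X)=Z''(0)-\int_{\mathbb S}|Hx|^2d\nu,\qquad\Gamma(X,T)=-\int_{\mathbb S}Hx\cdot T\,d\nu,\qquad\Gamma(T,T)=\int_{\mathbb S}|T|^2d\nu.$$

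On the other hand, the definition of $\Gamma$ gives

$$\Gamma(\nabla u,\nabla u)=\kappa^2Z(0)-\int_B\big(\|\nabla^2u\|_F^2+\nabla u^T\nabla^2U\,\nabla u\big)d\mu.$$

Expand the left side using $\nabla u=X+T$. Since $Z''(0)-\kappa^2Z(0)=Z(0)(\log Z)''(0)$, we find

$$Z(0)(\log Z)''(0)=\int_{\mathbb S}\big(|Hx|^2+2Hx\cdot T-|T|^2\big)d\nu-\int_B\big(\|\nabla^2u\|_F^2+\nabla u^T\nabla^2U\,\nabla u\big)d\mu.\tag{7}$$

Let $\bar T$ be the $\nu$-average of $T$. Because $Hx$ has average zero, the average of $\nabla u$ is $b+\bar T$. Lemma 1, applied to each coordinate of $\nabla u$, gives

$$\int_B\|\nabla^2u\|_F^2\,d\mu\ge\int_{\mathbb S}|Hx+T-\bar T|^2d\nu\ge\int_{\mathbb S}\big(|Hx|^2+2Hx\cdot T\big)d\nu.$$

Substituting in (7),

$$Z(0)(\log Z)''(0)\le-\int_{\mathbb S}|T|^2d\nu-\int_B\nabla u^T\nabla^2U\,\nabla u\,d\mu\le0.$$

If $\nabla^2U\succ0$, equality forces $\nabla u=0$ on $B$ and $T=0$ on $\mathbb S$. Then $X=0$ on $\mathbb S$, which is impossible when $H=0$ and $b\neq0$. $\blacksquare$

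**Theorem 1.** *Let $w=e^{-U}$ with $U$ smooth and strongly convex, or let $w$ be the indicator of a bounded convex set $K$ with nonempty interior. Then*

$$\Phi_w(S)=\log\max_{a\in\mathbb R^n}\int_{E(a,S)}w$$

*is g-concave on $\mathcal P(n)$. In the first case, the optimal center $a$ is unique.*

*Proof.* Consider the smooth case. The function $a\mapsto\int_{E(a,S)}w$ is smooth, positive and vanishes at infinity. It is log-concave, because marginals of log-concave functions are log-concave [15].

At a critical point $a_0$, substitute $y=a_0+S^{1/2}x$. The potential remains strongly convex, and criticality becomes the hypothesis of Lemma 2. Taking $H=0$ there shows that the logarithm has a negative definite Hessian at $a_0$. The critical point is therefore unique and is the maximizer. By the implicit function theorem, it depends smoothly on $S$.

Now take a geodesic (3) and a time $t_0$, with optimal center $a_0$. Substitute $y=a_0+S_0^{1/2}e^{t_0H/2}x$. The optimally centered ellipsoid at time $t_0+t$ becomes $a(t)+e^{tH/2}B$ for a smooth curve with $a(0)=0$. The Jacobian only adds a constant to $\Phi_w$. By Lemma 2, the second derivative of $\Phi_w(S_t)$ at $t_0$ is nonpositive.

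For the indicator, let $\eta_k$ be a smooth radial probability density supported in $k^{-2}B$, and put

$$U_k=k\operatorname{dist}(\cdot,K)*\eta_k+|\cdot|^2/k.\tag{8}$$

Each $U_k$ is smooth and strongly convex. The functions $e^{-U_k}$ converge almost everywhere to $1_K$ and are dominated by $e^{1-\operatorname{dist}(\cdot,K)}$, so they converge in $L^1$. Their integrals over ellipsoids therefore converge uniformly, and concavity passes to the limit. $\blacksquare$

The optimization over the center cannot be dropped. For $K=[-1,3]$ and $0<t<\log3$, the function $\log|K\cap[-e^t,e^t]|=\log(1+e^t)$ is strictly convex.

## IV. Symmetry of the Variational Solution

Let $\mathcal G$ be a compact group of affine maps of $\mathbb R^d$. Affine changes of coordinates preserve both $D_f$ and the family (1). By averaging a point and an inner product over $\mathcal G$, we may thus assume that $\mathcal G$ consists of orthogonal matrices.

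Let $V$ be the subspace of vectors fixed by $\mathcal G$, and let $W=V^\perp$, which we assume is nonzero. Write $x=(v,y)\in V\oplus W$. When $V=\{0\}$, integration over $v$ means evaluation at its only point. In this section, $\mathcal F(\mathcal G)$ refers to the action on $W$.

**Definition 3.** A density $p$ is *$\mathcal G$-unimodal* if $p(Rx)=p(x)$ for all $R\in\mathcal G$ and the sections

$$K_{v,s}=\{y\in W:\ p(v,y)>s\},\qquad v\in V,\ s>0,$$

are convex.

Every invariant quasi-concave density qualifies. The dependence on $v$ is unrestricted.

We call $(m,\Sigma)$ *invariant* if $Rm=m$ and $R\Sigma R^T=\Sigma$ for all $R\in\mathcal G$. Define the conditional center and scatter by

$$a(v)=m_W+\Sigma_{WV}\Sigma_{VV}^{-1}(v-m_V),\qquad S=\Sigma_{WW}-\Sigma_{WV}\Sigma_{VV}^{-1}\Sigma_{VW}.$$

Then $\det\Sigma=\det\Sigma_{VV}\det S$, and the quadratic form in (1) equals

$$(v-m_V)^T\Sigma_{VV}^{-1}(v-m_V)+(y-a(v))^TS^{-1}(y-a(v)).\tag{9}$$

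The map $(m,\Sigma)\mapsto(m_V,\Sigma_{VV},a,S)$ is a homeomorphism, with $a$ ranging over the affine maps from $V$ to $W$. Since $W$ contains no nonzero fixed vector, $(m,\Sigma)$ is invariant exactly when $a\equiv0$ and $S\in\mathcal F(\mathcal G)$.

We symmetrize $S$ by projecting it onto $\mathcal F(\mathcal G)$. This is an instance of Mostow's decomposition [16], and we include the short proof.

**Lemma 3.** *Every positive definite $S$ on $W$ can be written as $\bar S^{1/2}e^H\bar S^{1/2}$, where $\bar S\in\mathcal F(\mathcal G)$, $H$ is symmetric, and $\operatorname{tr}(HA)=0$ for every symmetric $A$ commuting with $\mathcal G$.*

*Proof.* The function $M\mapsto\|\log(M^{-1/2}SM^{-1/2})\|_F^2$ has compact sublevel sets. Let $\bar S$ minimize it over the closed set $\mathcal F(\mathcal G)$, and put $H=\log(\bar S^{-1/2}S\bar S^{-1/2})$. The curve $\bar S^{1/2}e^{tA}\bar S^{1/2}$ stays in $\mathcal F(\mathcal G)$. Along it, the function equals $\operatorname{tr}\log^2(e^{-tA/2}e^He^{-tA/2})$. Its derivative at zero is $-2\operatorname{tr}(HA)$, which must vanish. $\blacksquare$

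Put $S_t=\bar S^{1/2}e^{tH}\bar S^{1/2}$, so that $S_0=\bar S$ and $S_1=S$. Taking $A=I$ shows that $\det S_t$ is constant.

**Proposition 2.** *Let $K\subset W$ be bounded, convex and $\mathcal G$-invariant, and let $r>0$.*

1. *For every $a\in W$, $\ |K\cap E(a,rS)|\le|K\cap E(0,r\bar S)|$.*
2. *If $S\in\mathcal F(\mathcal G_0)$ for a subgroup $\mathcal G_0$ with no nonzero fixed vector in $W$, then $|K\cap E(0,rS_t)|$ is nonincreasing on $[0,1]$.*
3. *If $H\ne0$ and $C\in\mathcal F(\mathcal G)$, then $\operatorname{tr}(CS_t^{-1})$ is strictly increasing on $[0,1]$.*

*Proof.* We may assume that $K$ has nonempty interior and, after rescaling it, that $r=1$. Let $w=e^{-U_k}$ as in (8), which is $\mathcal G$-invariant. The optimal center for $\bar S$ is unique, so it is fixed by $\mathcal G$ and equals zero. By Lemma 2, the derivative of $\Phi_w(S_t)$ at $t=0$ is a multiple of $\operatorname{tr}(HA)$, where

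$$A=\int_{\mathbb S}xx^T\,w(\bar S^{1/2}x)\,d\sigma(x)$$

and $\sigma$ is surface measure. This matrix commutes with $\mathcal G$, so the derivative is zero. By Theorem 1, $\Phi_w(S_t)$ is then nonincreasing on $[0,1]$. In particular,

$$\int_{E(a,S)}w\le e^{\Phi_w(S)}\le e^{\Phi_w(\bar S)}=\int_{E(0,\bar S)}w.$$

Letting $k\to\infty$ proves part 1.

In part 2, both ends of the geodesic lie in $\mathcal F(\mathcal G_0)$. By Proposition 1, so does every $S_t$. The optimal center is thus fixed by $\mathcal G_0$, and it is zero for all $t$. Hence $\int_{E(0,S_t)}w$ is nonincreasing, and we again let $k\to\infty$.

In part 3, the function is $\operatorname{tr}(C'e^{-tH})$ with $C'=\bar S^{-1/2}C\bar S^{-1/2}\in\mathcal F(\mathcal G)$. It is strictly convex, and its derivative at zero is $-\operatorname{tr}(C'H)=0$. $\blacksquare$

The following lemma turns volume comparisons into divergence comparisons.

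**Lemma 4.** *Let $q,q'$ be members of (1) with the same $m_V$ and $\Sigma_{VV}$, and with conditional parameters $(a,S)$ and $(a',S')$, where $\det S=\det S'$. Suppose that*

$$|K\cap E(a(v),rS)|\le|K\cap E(a'(v),rS')|\tag{10}$$

*for all $v$, all $r>0$ and all bounded convex invariant $K\subset W$. Then $D_f(p\|q')\le D_f(p\|q)$ for every $\mathcal G$-unimodal $p$.*

*In the strict case, the inequality is strict if $D_f(p\|q)<\infty$ and, for almost every $v$ and all $C\in\mathcal F(\mathcal G)$,*

$$\operatorname{tr}(CS'^{-1})+a'(v)^TS'^{-1}a'(v)<\operatorname{tr}(CS^{-1})+a(v)^TS^{-1}a(v).\tag{11}$$

*Proof.* Fix $\tau>0$ and consider the sets $\{q(v,\cdot)>\tau\}$ and $\{q'(v,\cdot)>\tau\}$. The determinants agree and $\rho$ is nonincreasing. So by (9), these sets are either both null, or agree up to null sets with $E(a(v),rS)$ and $E(a'(v),rS')$ for a common $r$.

For almost every $v$, the function $p(v,\cdot)$ is integrable. Each $K_{v,s}$ is then an invariant convex set of finite volume, so it is null or bounded. By (10),

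$$\Delta(v,s,\tau):=|K_{v,s}\cap\{q'(v,\cdot)>\tau\}|-|K_{v,s}\cap\{q(v,\cdot)>\tau\}|\ge0.$$

The layer-cake formula gives, for every $c>0$,

$$\int\min(p,cq')\,dx-\int\min(p,cq)\,dx=\int_V\int_0^\infty\Delta(v,s,s/c)\,ds\,dv\ge0.\tag{12}$$

The first claim follows from (2).

Suppose now that we are in the strict case and that the two divergences are finite and equal. The left side of (12) is continuous in $c$, and $f''$ charges every open interval. Hence (12) vanishes for all $c$, and $\Delta=0$ almost everywhere.

The pairs $(v,s)$ with $0<|K_{v,s}|<\infty$ have positive measure. Choose one for which (11) holds and $\Delta(v,s,\tau)=0$ for almost every $\tau$. If $Y$ is uniform on $K_{v,s}$, then $q(v,Y)$ and $q'(v,Y)$ have the same law. As $\rho$ is strictly decreasing, the two quadratic forms (9) have the same law, and hence the same mean. By invariance, $\mathbb EY=0$ and $C=\mathbb EYY^T\in\mathcal F(\mathcal G)$. The two sides of (11) are therefore equal for this $C$, a contradiction. $\blacksquare$

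Define the *symmetrization* of $(m,\Sigma)$ by

$$\bar m=(m_V,0),\qquad\bar\Sigma=\begin{pmatrix}\Sigma_{VV}&0\\0&\bar S\end{pmatrix}.\tag{13}$$

It is invariant, it preserves the determinant, and it does not depend on $p$, $f$ or $\rho$.

**Theorem 2.** *Let $\mathcal G$ be compact and let $p$ be $\mathcal G$-unimodal. For every $f$-divergence, every family (1) and every $(m,\Sigma)$,*

$$D_f(p\,\|\,q_{\bar m,\bar\Sigma})\le D_f(p\,\|\,q_{m,\Sigma}).\tag{14}$$

*Thus restricting to invariant parameters does not change the infimum, and if a minimizer exists, an invariant one exists.*

*In the strict case, (14) is strict whenever its right side is finite and $(m,\Sigma)$ is not invariant. Every global minimizer with finite divergence is then invariant.*

*Proof.* Apply Lemma 4 with $a'\equiv0$ and $S'=\bar S$. Condition (10) is part 1 of Proposition 2. If $(m,\Sigma)$ is not invariant, there are two possibilities. When $H\ne0$, part 3 gives (11). When $H=0$, the affine map $a$ is not identically zero, so $a(v)\ne0$ almost everywhere and (11) holds again. $\blacksquare$

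## V. Examples and Applications

In this section we assume the strict case, and "minimizer" means a global minimizer with finite divergence. Reading off statistics from an invariant solution follows the pattern of [1]–[4]. Theorem 2 guarantees that the solution is invariant.

### A. Irreducible Symmetry

Suppose that $V=\{0\}$ and that $\mathcal G$ acts irreducibly. The eigenspaces of an invariant symmetric matrix are invariant, so $\mathcal F(\mathcal G)$ consists of multiples of the identity. In any affine coordinates, every minimizer therefore satisfies

$$m=\mathbb E_p\,x,\qquad\Sigma\propto\operatorname{Cov}_p(x),$$

whenever these moments exist. The mean and the whole correlation matrix are exact. This applies to all invertible affine images of:

- a vector of independent, identically distributed, even log-concave variables;
- the heavy-tailed density proportional to $(1+\|x\|_1)^{-k}$, $k>d$;
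- a symmetric Dirichlet distribution with parameter at least one, on a $d$-dimensional simplex.

For $d\ge2$, the last target has no center of symmetry.

### B. Exchangeable and Hierarchical Targets

Let $x=(\phi,\theta_1,\dots,\theta_k)$. Suppose that the conditional density of $\theta$ given $\phi$ is exchangeable and quasi-concave. Then $p$ is unimodal in the sense of Definition 3 for the permutation group, even if the marginal of $\phi$ has many modes. Every minimizer is exchangeable in $\theta$.

In the funnel model $\theta\mid\phi\sim N(0,e^\phi I)$ we may take $\mathcal G=O(k)$, for any prior density on $\phi$. Every minimizer has $m_\theta=0$, $\Sigma_{\theta\phi}=0$ and $\Sigma_{\theta\theta}\propto I$.

### C. Stationary Targets

If $p$ is quasi-concave and invariant under cyclic shifts of the coordinates, every minimizer has a constant location vector and a circulant scatter. Its scatter is thus diagonalized by the same Fourier basis as the covariance of $p$, when the latter exists. Neither time reversibility nor evenness is needed.

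### D. Structured Families

Assume $V=\{0\}$. Restrict $\Sigma$ to a closed g-convex set $\mathcal N$ that is stable under $\Sigma\mapsto R\Sigma R^T$ for $R\in\mathcal G$. Theorem 2 remains valid for this smaller family, because $\Sigma\in\mathcal N$ implies $\bar\Sigma\in\mathcal N$.

To see this, note that the matrices $\log(\bar\Sigma^{-1/2}R\Sigma R^T\bar\Sigma^{-1/2})=RHR^T$ have Haar average zero by Lemma 3. This equation characterizes $\bar\Sigma$ as the Riemannian barycenter of the orbit of $\Sigma$. A barycenter lies in every closed g-convex set that supports the measure [17].

By Proposition 1, applied to sign changes, diagonal and block-diagonal scatters form g-convex sets. For example, if $p$ is even, exchangeable and quasi-concave, every mean-field Gaussian minimizer has the form $N(0,\sigma^2I)$.

### E. Importance-Weighted Bounds

The importance-weighted objective [18] is

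$$\mathcal L_k(q)=\mathbb E\log\frac1k\sum_{j=1}^k\frac{p(X_j)}{q(X_j)},$$

with independent $X_j\sim q$. Write $\bar q$ for the symmetrization of $q$. Theorem 2 with $f(u)=-\log\frac{u+\beta}{1+\beta}$ gives

$$\mathbb E_{\bar q}\log(\beta+p/\bar q)\ge\mathbb E_q\log(\beta+p/q)\qquad\text{for every }\beta\ge0.$$

Replace the $k$ weights one at a time, conditioning on the sum $\beta$ of the others. This gives $\mathcal L_k(\bar q)\ge\mathcal L_k(q)$. If $\mathcal L_k(q)$ is finite and $q$ is not invariant, the first replacement is already a strict improvement. Every maximizer with a finite value is therefore invariant.

## VI. Local Minimization

In practice the objective is minimized by descent, so local minimizers also matter. Let $\mathcal G_0$ be the subgroup generated by the elements $R\in\mathcal G$ with $R^2=I$.

**Theorem 3.** *Let $p$ be $\mathcal G$-unimodal, and suppose that $\mathcal G_0$ and $\mathcal G$ fix the same vectors. In the strict case, every local minimizer of $D_f(p\|q_{m,\Sigma})$ with a finite value is invariant.*

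*Proof.* Let $(m,\Sigma)$ be such a minimizer, and let $R\in\mathcal G$ satisfy $R^2=I$ and $R\ne I$. We first use the notation of Section IV for the group $\{I,R\}$. Its non-fixed subspace is the $(-1)$-eigenspace of $R$, which lies in $W$. Hence $p$ is $\{I,R\}$-unimodal.

Suppose that the corresponding conditional center $a$ is not identically zero. Replace it by $ta$ with $0<t<1$, and keep $S$. For a centrally symmetric convex $K$, the function $b\mapsto|K\cap E(b,rS)|$ is even and log-concave. This gives (10), which here is Anderson's inequality [5]. Condition (11) is immediate. By Lemma 4, the divergence decreases strictly for $t$ arbitrarily close to one, a contradiction. Thus $a\equiv0$, and $(m,\Sigma)$ is invariant under $R$. It follows that $(m,\Sigma)$ is invariant under $\mathcal G_0$.

Now return to the decomposition $V\oplus W$, which is the same for $\mathcal G$ and $\mathcal G_0$. We have $a\equiv0$ and $S\in\mathcal F(\mathcal G_0)$. If $H\ne0$, replace $S$ by $S_t$ with $t<1$. Parts 2 and 3 of Proposition 2 give (10) and (11). The divergence again decreases strictly for $t$ arbitrarily close to one. Hence $H=0$, and $(m,\Sigma)$ is invariant. $\blacksquare$

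The hypothesis holds for every group containing $-I$, and for every group generated by reflections, including the full permutation group. It fails for cyclic shifts of length at least three. For groups where it fails, Theorem 2 covers the global minimizers, but we do not know whether asymmetric local minimizers can occur.

## VII. The Role of the Assumptions

Both examples below use the Gaussian family and the squared Hellinger distance. Minimizing this distance is the same as maximizing the affinity $\int\sqrt{pq}\,dx$.

### A. The Minimizer Need Not Be Unique

On the line, let $p=\lambda N(0,1)+(1-\lambda)N(0,\ell^2)$ with $\lambda\in[1/4,3/4]$. This density is even and unimodal. The affinity of $N(0,s^2)$ and $N(0,\sigma^2)$ is $\sqrt{2s\sigma/(s^2+\sigma^2)}$. Also, the square root of a sum lies between the largest of the square roots and their sum.

Consequently, as $\ell\to\infty$ and uniformly in $\lambda$, the affinity of $p$ and $N(0,\sigma^2)$ has:

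- maximum $\sqrt\lambda+o(1)$ over $\sigma\le\sqrt\ell$;
- maximum $\sqrt{1-\lambda}+o(1)$ over $\sigma\ge\sqrt\ell$;
- value $o(1)$ at $\sigma=\sqrt\ell$.

For large $\ell$, continuity gives a $\lambda$ at which the two maxima are equal. By Theorem 2, both are global optima among all Gaussians. So the theorem cannot be obtained by proving uniqueness.

### B. Star-Shaped Level Sets Do Not Suffice

Let $p$ be uniform on the cross

$$\big([-1,1]\times[-\varepsilon,\varepsilon]\big)\cup\big([-\varepsilon,\varepsilon]\times[-1,1]\big).$$

This density is nonincreasing along rays from the origin and has the symmetries of the square. The invariant Gaussians are $N(0,\sigma^2I)$.

Let $\alpha(\sigma)\le1$ be the affinity of $N(0,\sigma^2)$ and the uniform law on $[-1,1]$. It tends to zero as $\sigma\to0$ and as $\sigma\to\infty$. An invariant Gaussian has affinity at most $2\alpha(\sigma)\alpha(\sigma/\varepsilon)$ with $p$, which tends to zero uniformly in $\sigma$ as $\varepsilon\to0$. In contrast, $N(0,\operatorname{diag}(1,\varepsilon^2))$ has affinity at least $\alpha(1)^2/\sqrt2$.

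For small $\varepsilon$, no invariant Gaussian is optimal. Convexity in Definition 3 therefore cannot be weakened to star-shapedness.
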